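# The Price of Misspecification for Optimal Transport under Structured Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A density ratio model (DRM) lets a large source sample stand in for a small target sample when estimating a transport cost, but natural shifts satisfy such a model only approximately. We determine what an approximate model is worth. With $n$ source observations, $m\le n$ target observations and total-variation misspecification $\eta\ge m^{-1/2}$, the minimax risk for quadratic transport is $R_{\rm NP}(n)+\eta R_{\rm NP}(m\eta^2)$ up to logarithms, where $R_{\rm NP}$ is the unrestricted minimax risk. This holds in every dimension, with a nonparametric baseline, uniformly over the entropic regularization $\varepsilon\in[0,1]$. For $\varepsilon=0$ and $d\ge5$ the rate is $n^{-2/d}+\eta^{1-4/d}m^{-2/d}$. One estimator attains it without knowing $\eta$ or the best basis. When the side information is a pilot sample, the same law holds for unregularized transport with *every* continuous cost on a compact space, up to a factor $n^{o(1)}$. To prove it, we characterize $R_{\rm NP}$ for all such costs by one combinatorial quantity: the size of the largest assignment that is optimal by a given margin. We also obtain the minimax rate when only the density ratio is smooth.

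## 1 Introduction

Transport costs are hard to estimate from a small target sample, so it is tempting to borrow from a related source. Ma et al. (2026) quantify the benefit under an exact exponential DRM at fixed regularization, where it is a reduction in asymptotic variance. On natural shifts they observe something else: the model helps at small target sizes, it helps by reducing bias, and it eventually hurts. Their robustness analysis covers departures of root-sample-size order and does not reach this setting. How much can a density-ratio model help when it is wrong?

We measure misspecification by the total variation distance $\eta$ from the target to the nearest tilt of the source. The value $\eta=0$ is the exact DRM, and $\eta=1$ is no restriction at all. Put $\bar\eta=\eta\vee m^{-1/2}$. For quadratic cost, up to logarithmic factors,

$$\boxed{R_{\rm DRM}(n,m,\eta)\;\approx\;R_{\rm NP}(n)+\bar\eta\,R_{\rm NP}(m\bar\eta^2).}\tag{1}$$

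Trusting the model risks an error of order $\eta$, and discarding it gives error $R_{\rm NP}(m)$. The second term of (1) can be polynomially smaller than both. To attain it, the target sample must determine the coarse features of the transport potential while the model supplies the fine ones.

The paper has four main results. (1) We characterize the unrestricted minimax risk for an arbitrary cost by its *assignment profile*. (2) We prove an oracle inequality for a calibrated plug-in estimator, valid for every pair of distributions, every cost and every $\varepsilon\in[0,1]$. It adapts to misspecification and to the choice of model. (3) We prove matching lower bounds, which establish (1), its analogue for arbitrary costs, and the rate for Hölder ratios. (4) For unregularized quadratic transport with a pilot sample, we give a nearly quadratic-time estimator whose risk bound has no logarithmic loss.

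## 2 Related Work

**Statistical rates for transport.** Chizat et al. (2020), Manole & Niles-Weed (2024) and Hundrieser et al. (2024) bound the error of empirical transport through the entropy of the dual potentials. Groppe & Hundrieser (2024) and Stromme (2023) treat the entropic cost. Minimax lower bounds are known for particular costs and regular spaces (Niles-Weed & Rigollet, 2022; Manole & Niles-Weed, 2024; Kato & Wang, 2026). The closest result is by Leung et al. (2026), who find the joint rate in sample size and $\varepsilon$ for $|x-y|^p$ on a cube. Their rate is the Euclidean, unrestricted case of ours, although their upper bound has no logarithmic factor. We know of no earlier two-sided characterization for arbitrary costs.

**Density ratios and imperfect side information.** DRM inference with a nonparametric baseline is developed by Qin (1998) and applied to entropic transport by Ma et al. (2026). The arXiv version of the latter also treats a vanishing target fraction under the exact model. It leaves fixed misspecification, shrinking regularization and basis selection open, and we settle these three at the level of rates. Our pilot experiment is in the spirit of structure-agnostic estimation (Balakrishnan et al., 2023) and prediction-powered inference (Angelopoulos et al., 2023). Faster transport rates are also available for smooth densities (Niles-Weed & Berthet, 2022). Here neither marginal needs a density.

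**Techniques.** The assignment profile is a scale-sensitive form of tropical rank (Develin et al., 2005), and it plays the role of a fat-shattering dimension (Alon et al., 1997). Our entropy bound adapts the closure algorithm of Helmbold et al. (1990). Controlling the entropic error through the coupling density follows Stromme (2023). The estimator combines minimum-distance selection (Yatracos, 1985), calibration (Deville & Särndal, 1992) and optimization over a confidence set (Donoho, 1988). The lower bounds use moment matching (Lepski et al., 1999; Cai & Low, 2011). Leung et al. (2026) apply that method to configurations on which the cost is comparable to an $\ell^1$ norm from both sides. For a general cost only one side is available, and we replace the other by chaining.

## 3 Structured Transport Estimation

### 3.1 Approximate shift and transport target

The data are independent i.i.d. samples of size $n$ from $F_0$ and size $m$ from $F_1$, with $2\le m\le n$. We write $Ff=\int f\,dF$, $\|\cdot\|$ for the total variation norm, $\mathrm{TV}(\mu,\nu)=\|\mu-\nu\|/2$ and $\ell=\log(en)$. The estimand is

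$$\Psi_\varepsilon(F_0,F_1)=\min_{\pi\in\Pi(F_0,F_1)}\Big\{\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,F_0\otimes F_1)\Big\}.$$

**Assumption 1.** *The space $\mathcal X$ is compact metric, $c:\mathcal X^2\to[0,1]$ is continuous, $c(x,\cdot)$ is nonconstant for some $x$, and $\varepsilon\in[0,1]$.*

This assumption is in force throughout. Other bounded costs are covered by rescaling. We consider the minimax expected absolute error in three experiments.

- **Unrestricted, $R_{\rm NP}(k)$.** The pair is arbitrary, and each sample has size $\lceil k\rceil$.
- **Approximate DRM, $R_{\rm DRM}(n,m,\eta)$.** The pair satisfies $\inf_{r\in\mathcal R}\mathrm{TV}(F_1,rF_0)\le\eta$. Here $\mathcal R=\{e^{\alpha+\beta^\top q}:|\beta|\le B,\ |\alpha|\le B\sup|q|\}$, for a fixed $B>0$ and a fixed continuous nonconstant vector-valued basis $q$.
- **Pilot, $R_{\rm pilot}(n,m,\eta)$.** The pair is arbitrary. We also observe $n$ independent draws from an unknown $\bar F$ with $\mathrm{TV}(\bar F,F_1)\le\eta$.

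Call the pairs $(x_i,y_i)_{i\le N}$ *$\delta$-separated* if there are numbers $f_i,g_j$ such that

$$s_{ij}:=c(x_i,y_j)-f_i-g_j\quad\text{satisfies}\quad s_{ii}=0,\qquad s_{ij}>\delta\ \ (i\ne j).\tag{2}$$

The *assignment profile* $K(\delta)$ is the largest such $N$. It is nonincreasing, finite for $\delta>0$, and unchanged when the arguments of $c$ are swapped. Since $s_{ij}+s_{ji}\le2$, we have $K(1)=1$. For real $k\ge1$ define

$$\rho(k)=\sup_{\varepsilon\le\delta\le1,\ \delta>0}\ \delta\sqrt{1\wedge (K(\delta)/k)}.\tag{3}$$

Then $\rho(k)\ge k^{-1/2}$, $\rho$ is nonincreasing, and $\sqrt k\,\rho(k)$ is nondecreasing.

Our upper bounds hold under Assumption 1 alone. They are matched in two cases:

- **(U)** the cost is arbitrary and $\varepsilon=0$;
- **(P)** $K(\delta)\asymp\delta^{-D}$ on $(0,1]$ for some $D\ge0$, and $\varepsilon\in[0,1]$ is arbitrary.

The symbols $\lessapprox$ and $\approx$ hide a factor $Ce^{C\sqrt{\ell\log\ell}}=n^{o(1)}$ in case (U), and $C\ell^C$ in case (P). Constants may depend on the cost and the model, but never on $n,m,\eta,\varepsilon$.

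### 3.2 Calibrated estimator

We first describe the estimator in the pilot experiment. Let $P_n,Q_m,\bar Q_n$ be the source, target and pilot empirical measures. For a function $u$ on the source points, let

$$u^c(y)=-\varepsilon\log\int e^{(u(x)-c(x,y))/\varepsilon}\,dP_n(x),$$

read as $\min_x\{c(x,y)-u(x)\}$ when $\varepsilon=0$. Let $\mathcal W$ be the class of $[0,1]$-valued functions of the form $w(x)=\inf_y\{c(x,y)-g(y)\}$, with $g:\mathcal X\to[-\infty,\infty)$.

Let $\mathcal N_j$ be a smallest sup-norm net of radius $2\cdot2^{-j}$ for $\mathcal W$ on the source points, with $\mathcal N_0=\{0\}$. The test functions are $\mathcal H_0=\{0^c\}$ and

$$\mathcal H_j=\{u^c-\tilde u^c:\ u\in\mathcal N_j,\ \tilde u\in\mathcal N_{j-1},\ \|u-\tilde u\|_\infty\le6\cdot2^{-j}\}.$$

Let $J(k)$ be the largest $j\ge0$ with $2^{-j}\ge\varepsilon\vee k^{-1}$ and $K(2^{-j})\le k$. For a large universal $C_1$, set $\tau_j=C_1\ell\,2^{-j}\sqrt{K(2^{-j})/m}$. The calibrated target is the probability measure

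$$\widehat G\in\arg\min\big\{\mathrm{TV}(G,\bar Q_n):\ |(G-Q_m)h|\le\tau_j\ \text{ for all }h\in\mathcal H_j,\ j\le J(m)\big\}.\tag{4}$$

The program is convex, and $Q_m$ is feasible. In the DRM experiment, the pilot is built from a dictionary of candidate ratios $r_1,r_2,\ldots$ with values in $[0,\Lambda]$, where $\Lambda\ge1$.

> **Algorithm 1: Calibrated DRM-OT**
>
> **Input:** source sample, target sample, dictionary, $\varepsilon$.
> 1. Select a ratio $\hat r$ by penalized minimum distance on part of the data (Appendix C.2).
> 2. Accept fresh source points with probability $\hat r/\Lambda$ to form a pilot sample.
> 3. Solve (4) using the pilot and fresh source and target points.
> 4. Return $\Psi_\varepsilon(P_n,\widehat G)$, clipped to the interval $\Psi_\varepsilon(P_n,Q_m)\pm C_1\ell^2\rho(m)$.

## 4 Assignment Geometry

### 4.1 Compression of potentials

A transport potential is determined to accuracy $\delta$ by its values at roughly $K(\delta)$ points. This gives the following bounds, proved in Appendix A.

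**Lemma 1 (Entropy).** *Let $0<\delta\le1$. On any $N$ points, $\mathcal W$ has a sup-norm $2\delta$-net of log-cardinality at most $CK(\delta)\log^2(2N/\delta)$. For any probability measure $\lambda$, it has an $L^2(\lambda)$ $5\delta$-net of log-cardinality at most $CK(\delta)\log^2(2K(\delta)/\delta)$. The constant $C$ is universal.*

### 4.2 The unrestricted risk

**Theorem 1 (Minimax risk for a general cost).** *Let $Q_k$ be the empirical measure of $k$ draws from $Q$. For all $P,Q$,*

$$E|\Psi_\varepsilon(P,Q_k)-\Psi_\varepsilon(P,Q)|\le C\log^2(ek)\,\rho(k),\tag{5}$$

*with $C$ universal, and likewise in the first argument. In cases (U) and (P), $R_{\rm NP}(k)\approx\rho(k)$, with the hidden factor evaluated at $n=k\vee2$.*

*Proof sketch.* Lemma 1 controls the scales above $\varepsilon$. The finer scales are controlled by the entropic coupling density, whose large values produce $\varepsilon$-separated pairs. For the lower bound we perturb the uniform marginals on a separated family. A dense perturbation costs at least $\delta$ per unit of displaced mass. At a well-chosen scale, a sparse perturbation with the same low-order moments costs much less. Appendices B and D give the proofs. □

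## 5 Adaptive Estimation and Robustness

### 5.1 An oracle inequality

For any pair of distributions, define an index of resolvability in the sense of Barron & Cover (1991):

$$\eta_m=1\wedge\inf_{i\ge1}\Big\{\mathrm{TV}(F_1,r_iF_0)+\sqrt{\log(ei)/m}\Big\}.$$

**Theorem 2 (Adaptation to an arbitrary shift).** *For every $F_0,F_1$, Algorithm 1 satisfies*

$$E|\widehat\Psi-\Psi_\varepsilon(F_0,F_1)|\le C\ell^3\big\{\rho(n)+\eta_m\,\rho(m\eta_m^2)\big\},\tag{6}$$

*where $C$ depends only on $\Lambda$.*

The expression in braces never exceeds $2\rho(m)$. A useless model therefore costs only logarithmic factors relative to (5). Countably many dictionaries with a common bound $\Lambda$ can be interleaved, at an additive cost of order $\sqrt{\log(eb)/m}$ for the $b$-th one. Thus the bound covers data-driven selection among bases and among nonparametric ratio classes.

### 5.2 The efficiency–robustness law

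**Theorem 3 (Price of misspecification).** *Assume (U) or (P), and put $\bar\eta=\eta\vee m^{-1/2}$ for $\eta\in[0,1]$.*

*(a) If $\eta\ge m^{-1/2}$, then $R_{\rm pilot}(n,m,\eta)\approx R_{\rm NP}(n)+\eta R_{\rm NP}(m\eta^2)$.*

*(b) Suppose $c$ is symmetric and vanishes exactly on the diagonal. Suppose also that requiring $x_i=y_i$ in (2) reduces $K(\delta)$ by at most a constant factor. Then*

$$\bar\eta R_{\rm NP}(m\bar\eta^2)\ \lessapprox\ R_{\rm DRM}(n,m,\eta)\ \lessapprox\ R_{\rm NP}(n)+\bar\eta R_{\rm NP}(m\bar\eta^2).$$

*(c) For $c(x,y)=|x-y|^2/2$ on $[0,1]^d$, the upper bound in (b) is sharp. That is, (1) holds up to logarithmic factors for all $d$, all $m\le n$ and all $\eta,\varepsilon\in[0,1]$.*

*Proof sketch.* The component of a potential at amplitude $\delta$ has about $K(\delta)$ degrees of freedom. Integrating it against the target sample gives error $\delta\sqrt{K(\delta)/m}$. Integrating it against the model gives error $\delta\eta$. Program (4) switches from the first to the second at $K(\delta)=m\eta^2$, without knowing $\eta$. Conversely, the hard instances of Theorem 1 with at most $m\eta^2$ atoms lie within $\eta$ of the model. For (c), a four-site construction embeds the unrestricted problem in the exact DRM. See Appendices C–E. □

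### 5.3 Computation

Program (4) can have exponentially many constraints. For unregularized quadratic cost, the same division of scales can be carried out by stochastic gradient ascent (Appendix F).

**Theorem 4 (Polynomial time without logarithmic loss).** *Let $c=|x-y|^2/2$ on $[0,1]^d$, with $d\ge5$ and $\varepsilon=0$. In the pilot experiment, there is an estimator that does not use $\eta$, takes $O(n^2\log n)$ arithmetic operations, and has risk at most $C_d(n^{-2/d}+\bar\eta^{1-4/d}m^{-2/d})$.*

## 6 Examples

### 6.1 Computing the profile

**Metric costs.** If $c$ is a metric, then $s_{ij}+s_{ji}\le2c(x_i,x_j)$. Hence $K(\delta)$ is exactly the $\delta$-packing number, and it is attained with $x_i=y_i$. Theorems 1 and 3(a,b) therefore apply to $W_1$ on every compact metric space with at least two points.

**Euclidean powers.** Let $c=|x-y|^p$ on a cube, with $p\ge1$. We use the midpoint cancellation of Kato & Wang (2026). Let $a$ be the average of $y_i-x_i$ and $y_j-x_j$, and let $h$ be the difference between the midpoints of the two pairs. By convexity,

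$$s_{ij}+s_{ji}\le|a+h|^p+|a-h|^p-2|a|^p\le C|h|^{p\wedge2}.$$

The midpoints are thus separated, which gives $K(\delta)\lesssim\delta^{-d/(p\wedge2)}$. For $p\le2$, a grid with $x_i=y_i$ attains this order. For $p>2$, so does a grid in a small cube with $y_i=x_i+e$, because $|\cdot|^p$ is strongly convex near a fixed $e\ne0$. Powers $p<1$ are metrics. Hence (P) holds with $D=d/(p\wedge2)$ for every $p>0$, and Theorem 3(b) applies when $p\le2$.

### 6.2 Quadratic transport

For $d\le4$, the risk is $m^{-1/2}$ up to logarithms, whatever the value of $\eta$. For $d\ge5$, the source term is $n^{-2/d}\wedge\varepsilon^{1-d/4}n^{-1/2}$, and the target term has three regimes.

| Regime | Target term | Value of the model |
|---|---|---|
| $m\eta^2\le1$ | $m^{-1/2}$ | as good as an exact model |
| $1\le m\eta^2\le\varepsilon^{-d/2}$ | $\eta^{1-4/d}m^{-2/d}$ | partial gain |
| $m\eta^2\ge\varepsilon^{-d/2}$ | $\varepsilon^{1-d/4}m^{-1/2}$ | no gain in rate |

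No polynomial gain is possible when $n\asymp m$ or when $\varepsilon$ is fixed. With abundant source data and $\varepsilon=0$, accuracy $\zeta\le\eta$ requires about $\eta^{d/2-2}\zeta^{-d/2}$ target observations, compared with $\zeta^{-d/2}$ without the model. At $\eta=m^{-2/d}$, the model bias and the unrestricted rate coincide. The minimax rate there is $m^{-4/d+8/d^2}$, which in high dimension is nearly the square of either.

### 6.3 Smooth ratios with an arbitrary baseline

**Corollary 1.** *Replace $\mathcal R$ by $\{e^h:\|h\|_{C^s}\le B\}$ with $s>0$. Then Theorem 3(c) holds with $\bar\eta=\eta\vee m^{-s/(2s+d)}$. In particular, for $d\ge5$ and $\eta=\varepsilon=0$, the minimax risk is*

$$n^{-2/d}+m^{-(s+2)/(2s+d)}$$

*up to logarithmic factors.*

The proof is in Appendix E.

## 7 Discussion and Limitations

An approximate model remains useful well beyond root-$m$ misspecification, provided the target sample is allowed to correct it at coarse scales. Adapting to the degree of misspecification is free at the level of rates.

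The results concern worst-case risk on compact spaces. They do not identify constants or provide confidence intervals. Upper and lower bounds differ by logarithmic factors in case (P) and by $n^{o(1)}$ in case (U). For $\varepsilon>0$, we prove sharpness only for polynomial profiles. In the DRM experiment, we prove that the source term is necessary only for quadratic cost. Computational efficiency is established only in the setting of Theorem 4.

## Reproducibility Statement

Appendices A–F contain all proofs. The paper reports no numerical experiments.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## Appendix A: Preliminaries and Entropy

We use the following standard duality facts (Villani, 2009; Nutz, 2021).

- With the transform taken relative to $P$, we have $\Psi_\varepsilon(P,Q)=\max_u\{Pu+Qu^c\}$. The map $u\mapsto u^c$ is 1-Lipschitz in sup norm.
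- Optimal potentials have oscillation at most one. Hence $\Psi_\varepsilon$, which lies in $[0,1]$, is 1-Lipschitz for $\mathrm{TV}$ in each marginal.
- For $\varepsilon=0$, the potentials can be taken, up to constants, in $\mathcal W$ and in the analogous class $\mathcal W'$ for the second variable.
- For $\varepsilon>0$, there are continuous potentials $u,v$ such that $\omega=e^{(u+v-c)/\varepsilon}$ integrates to one in each variable, for every value of the other. The optimal plan is $\pi=\omega\cdot P\otimes Q$.

By chaining we mean telescoping along nets and applying, at each level, the bound $E\max_{h\in\mathcal H}|\sum_i\sigma_ih_i|\le\max_h|h|_2\sqrt{2\log(2|\mathcal H|)}$ for independent signs $\sigma_i$.

The definitions of $J(k)$ and $\rho$ give

$$2^{-j}\sqrt{K(2^{-j})/k}\le\rho(k)\quad(j\le J(k)),\qquad 2^{-J(k)}\le2(\rho(k)\vee\varepsilon).\tag{7}$$

For the second inequality, put $\delta=2^{-J(k)-1}$ and suppose $\delta\ge\varepsilon$. Then $\delta<1/k$ or $K(\delta)>k$, and either implies $\delta\le\rho(k)$.

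**Proof of Lemma 1.** Write $K=K(\delta)$. For $w\in\mathcal W$ and a finite nonempty set $S$, let

$$w_S(x)=\min_y\Big\{c(x,y)+\max_{z\in S}[w(z)-c(z,y)]\Big\}.$$

This function increases with $S$ and depends on $w$ only through $w|_S$. Since $w(z)-c(z,y)\le-g(y)$, we have $w_S\le w$.

Given points $z_0,\ldots,z_{2K}$, call $i$ *exposed* if $w_{\{z_j:j\ne i\}}(z_i)<w(z_i)-\delta$. For each exposed $i$ there is a point $y_i$ with

$$c(z_j,y_i)-w(z_j)>c(z_i,y_i)-w(z_i)+\delta\qquad(j\ne i).$$

The exposed pairs $(z_i,y_i)$ are therefore $\delta$-separated, so there are at most $K$ of them.

Draw the $z_i$ independently and uniformly from any subset $T$ of the $N$ points. By exchangeability, $0$ is exposed with probability below $1/2$. Hence some $S\subset T$ with $|S|\le2K$ has $w_S\ge w-\delta$ on more than half of $T$. Repeat on the remaining points and take the union. This gives a set $S$ of size at most $2K\log_2(2N)$ with $w-\delta\le w_S\le w$ on all $N$ points.

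Rounding $w|_S$ down to multiples of $\delta$ changes $w_S$ by at most $\delta$. There are at most $(2N/\delta)^{2K\log_2(2N)}$ rounded descriptions, which proves the first claim.

Now let $M\ge2$ members of $\mathcal W$ be pairwise more than $5\delta$ apart in $L^2(\lambda)$. Each pair differs by more than $4\delta$ on a set of measure at least $9\delta^2$. With positive probability, $N=\lceil\delta^{-2}\log M\rceil$ random points meet all these sets. The first claim then gives $\log M\le CK\log^2(2N/\delta)$. Solving for $\log M$ proves the second claim, because a maximal packing is a net. □

The lemma also holds for $\mathcal W'$, by the symmetry of $K$.

## Appendix B: The Empirical Estimator

We prove (5). Put $L=\log(ek)$ and $J=J(k)$.

If $\varepsilon=0$, the error is at most $\sup_{v\in\mathcal W'}|(Q_k-Q)v|$. Symmetrize and chain along $L^2(Q_k)$ nets down to level $J$. By Lemma 1 and (7), each of the $O(L)$ levels contributes at most $CL\rho(k)$, and the remainder is at most $C\rho(k)$. From now on let $\varepsilon>0$.

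**Step 1: the coupling density.** We claim that

$$\pi(\omega>t)\le4eK(\varepsilon)/t\qquad(t>0).\tag{8}$$

Let $\mu=\pi(\omega>t)>0$. Draw $N=\lceil t\mu/(2e)\rceil$ independent pairs from $\pi(\cdot\mid\omega>t)$, and write $\omega_{ij}=\omega(x_i,y_j)$. The law of $x_i$ is at most $P/\mu$, so $E\omega_{ij}\le1/\mu$ for $i\ne j$.

By Markov's inequality, the expected number of ordered pairs $i\ne j$ with $\omega_{ij}>t/e$ is at most $N(N-1)e/(t\mu)\le N/2$. For some realization, deleting one index from each such pair leaves at least $N/2$ indices. These are $\varepsilon$-separated, with $s_{ij}=\varepsilon\log(\omega_{ii}/\omega_{ij})$. This proves (8).

**Step 2: linearization.** Let $(u,v)$ and $(u',v')$ be the potentials for $(P,Q)$ and $(P,Q_k)$. Put $Tf(y)=\int f(x)\omega(x,y)\,dP(x)$, so that $QTf=Pf$. Jensen's inequality gives $v'\le v-T(u'-u)$. Together with duality, this yields

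$$0\le\Psi_\varepsilon(P,Q_k)-\Psi_\varepsilon(P,Q)-(Q_k-Q)v\le(Q-Q_k)T(u'-u).$$

The terms involving the fixed functions $v$ and $Tu$ have expected size at most $k^{-1/2}$.

The function $u'$ is a soft minimum of $k$ equally weighted terms. Up to a constant, it therefore lies in the class $\mathcal U$ of continuous functions within $\varepsilon L$ of $\mathcal W$ in sup norm. By symmetrization, it suffices to bound

$$E\sup_{u'\in\mathcal U}P(u'G),\qquad G(x)=k^{-1}\sum_i\sigma_i\omega(x,Y_i).$$

**Step 3: chaining.** Condition on the $Y_i$. Set $\bar G=(E_\sigma G^2)^{1/2}$ and $b=P\bar G\le1$, and define the probability measure

$$\lambda=\tfrac12\Big(k^{-1}\sum_i\omega(\cdot,Y_i)+\bar G/b\Big)P.$$

Jensen's inequality gives $Q_k(Tf)^2\le2\|f\|_{L^2(\lambda)}^2$. Chaining along $L^2(\lambda)$ nets of $\mathcal W$ down to level $J$ thus contributes at most $CL^2\rho(k)$.

The remainder $f$ has $L^2(\lambda)$ norm at most $5\cdot2^{-J}+\varepsilon L$. By Cauchy–Schwarz,

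$$|P(fG)|\le\{P(G^2/\bar G)\}^{1/2}\sqrt{2b}\,\|f\|_{L^2(\lambda)}.$$

Since $E_\sigma P(G^2/\bar G)=b$, the remainder contributes at most $C(2^{-J}+\varepsilon L)Eb$. Splitting $\omega$ at height $k$ and using (8),

$$Eb\le\Big(k^{-1}\int_0^k\pi(\omega>t)\,dt\Big)^{1/2}+\pi(\omega>k)\le C\sqrt{\frac{K(\varepsilon)L}{k}}+\frac{CK(\varepsilon)}{k}.$$

As $b\le1$, we obtain $\varepsilon Eb\le C\sqrt L\,\rho(k)$. With (7), this proves (5). □

## Appendix C: Upper Bounds with Side Information

### C.1 Calibration

**Lemma 2.** *Let $\eta\in[m^{-1/2},1]$. Suppose the pilot points can be coupled with an i.i.d. $F_1$-sample of size $n$, independent of the source sample, so that the fraction $\hat\eta$ of disagreements has $E\hat\eta\le\eta$. Then Steps 3–4 of Algorithm 1 have risk at most $C\ell^2\{\rho(n)+\eta\rho(m\eta^2)\}$.*

*Proof.* Let $Q_n^*$ be the empirical measure of the unobserved coupled sample. Functions in $\mathcal H_j$ are bounded by $6\cdot2^{-j}$, and $\log|\mathcal H_j|\le CK(2^{-j})\ell^2$. Apply Hoeffding's inequality conditionally on the source. With probability at least $1-1/n$, both $Q_m$ and $Q_n^*$ are within $\tau_j/2$ of $F_1$ on every test function. In that case $Q_n^*$ is feasible in (4), so

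$$\mathrm{TV}(\widehat G,Q_n^*)\le2\hat\eta.$$

By (5) and McDiarmid's inequality, the clipping interval contains $\Psi_\varepsilon(F_0,F_1)$ with probability at least $1-1/n$. The two exceptional events contribute at most $2/n$ to the risk, and we work off them.

For any $G$, an optimal source potential $u$ for $(P_n,G)$ lies within $\varepsilon\log n$ of $\mathcal W$ on the source points, up to a constant. This is immediate for $\varepsilon=0$. For $\varepsilon>0$, each source point satisfies $1\le\max_y\omega(x,y)\le n$, which means

$$0\le u(x)-\min_y\{c(x,y)-v(y)\}\le\varepsilon\log n.$$

Telescope $u^c$ along the nets down to a level $j\le J(m)$. Since $\widehat G$ and $Q_n^*$ are both feasible, duality gives

$$|\Psi_\varepsilon(P_n,\widehat G)-\Psi_\varepsilon(P_n,Q_n^*)|\le2\sum_{i\le j}\tau_i+4\hat\eta\,(2\cdot2^{-j}+\varepsilon\log n).\tag{9}$$

Take $k=m\eta^2$ and $j=J(k)$. By (7), the sum is at most $C\ell^2\eta\rho(k)$.

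If $\varepsilon\le\rho(k)$, the last term of (9) has expectation at most $C\ell\eta\rho(k)$. By (5), $\Psi_\varepsilon(P_n,Q_n^*)$ has risk at most $C\ell^2\rho(n)$. Clipping does not increase the error, so the claim follows.

If $\varepsilon>\rho(k)$, then $K(\varepsilon)<k$. By (3), $\rho(m)=\eta\rho(k)$, and the length of the clipping interval gives the claim. □

### C.2 Proof of Theorem 2

We may assume that $m$ exceeds a large multiple of $\Lambda$. Let $\hat F_0,\hat F_1$ be the empirical measures of the first third of each sample. Define

$$\sigma_{ij}=\operatorname{sign}(r_i-r_j),\qquad D_{ij}=|\hat F_0(r_i\sigma_{ij})-\hat F_1\sigma_{ij}|,\qquad b_i=C\Lambda\sqrt{\log(eim)/m}.$$

Select an index $\hat\imath$ minimizing $T_i=b_i+\sup_j(D_{ij}-b_j)$. A minimizer exists because $T_i\ge b_i-b_1\to\infty$.

Put $\mu_i=r_iF_0-F_1$. By Hoeffding's inequality and a union bound, with probability at least $1-1/m$ every $D_{ij}$ is within $b_i+b_j$ of $|\mu_i\sigma_{ij}|$. On this event $T_i\le\|\mu_i\|+2b_i$, and for every $i$,

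$$\|\mu_{\hat\imath}-\mu_i\|=(\mu_{\hat\imath}-\mu_i)\sigma_{\hat\imath i}\le T_{\hat\imath}+2b_i+\|\mu_i\|\le2\|\mu_i\|+4b_i.$$

Hence $E(1\wedge\|\mu_{\hat\imath}\|)\le C\sqrt\ell\,\eta_m$.

Apply rejection sampling to the second third of the source. Keep $n'=\lfloor n/(16\Lambda)\rfloor$ accepted points, padding arbitrarily if there are too few. Suppose $\|\mu_{\hat\imath}\|\le1/2$. The acceptance probability is then at least $1/(2\Lambda)$, so padding occurs with probability at most $C/n$. The accepted law is within $\|\mu_{\hat\imath}\|$ of $F_1$ in $\mathrm{TV}$.

Conditionally on $\hat\imath$, extend the proposals to an infinite stream and maximally couple each accepted point with an $F_1$-draw. If $\|\mu_{\hat\imath}\|>1/2$, use independent draws. The expected fraction of disagreements is at most $C\sqrt\ell\,\eta_m$.

Apply Lemma 2 with $n'$ unused source points and $\lfloor m/(16\Lambda)\rfloor$ unused target points. The monotonicity properties of $\rho$ give (6). □

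**Upper bounds in Theorem 3.** In the pilot experiment, use Lemma 2 with a maximal coupling. In the DRM experiment, take as dictionary a sup-norm $m^{-1/2}$-net of $\mathcal R$. It has polynomial size in $m$, so $\eta_m\le C\sqrt\ell\,\bar\eta$. Theorem 1 converts $\rho$ into $R_{\rm NP}$.

## Appendix D: Lower Bounds for the Target Term

### D.1 Dense and sparse perturbations

**Lemma 3.** *Let $L=\lceil\log(em)\rceil$ and $\gamma\in[L^{-1/2},1]$. Let $(x_i,y_i)_{i\le N}$ be $\delta$-separated, with $N\le m$, $8\varepsilon L\le\delta\le1$ and $\delta\sqrt N\ge L$. Suppose that*

$$K(a\delta)\le C_0a^{-2-\gamma}N\qquad(2\le a\le1/\delta).\tag{10}$$

*Let $U$ and $V_0$ be uniform on the $x_i$ and the $y_i$. If $m\ge m_0(C_0)$, then every estimator of $\Psi_\varepsilon(U,V)$ based on $m$ draws from $V$ has risk at least $C^{-1}L^{-9/\gamma}\delta\sqrt{N/m}$ at some $V$ with $|dV/dV_0-1|\le\sqrt{N/m}$.*

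*Proof.* All $o(\cdot)$ terms below are uniform as $m\to\infty$. The $x_i$ are distinct, as are the $y_i$, because $s_{ij}+s_{ji}>0$.

**Step 1: deterministic bounds.** Put $\Delta(V)=\Psi_\varepsilon(U,V)-\Psi_0(U,V_0)-\varepsilon\log N$. A coupling with indices $(I,J)$ has objective

$$Uf+Vg+Es_{IJ}+\varepsilon\log N-\varepsilon H(I\mid J).$$

Gibbs' inequality gives $\varepsilon H(I\mid J)\le\frac\delta2\Pr(I\ne J)+\varepsilon Ne^{-\delta/(2\varepsilon)}$, where the last term is read as zero if $\varepsilon=0$. Also $H(I\mid J)\ge0$ and $\Psi_0(U,V_0)=Uf+V_0g$. Therefore

$$\tfrac\delta2\mathrm{TV}(V,V_0)+(V-V_0)g-\delta m^{-3}\le\Delta(V)\le\sup_{v\in\mathcal W'}(V-V_0)v.\tag{11}$$

By (2), $g$ has oscillation at most one.

**Step 2: priors.** Set $A=L^{6/\gamma}$, $\lambda=AL^2$ and $t=\sqrt{N/m}/(4\lambda L)$. Note that $t\ge m^{-1/2-o(1)}$. For polynomials $\varphi$ of degree at most $L$, Lagrange interpolation gives $\varphi(\lambda^{-2})=\sum_{j=0}^La_j\varphi(j^2)$. Here $0<a_0\le1$, and for $j\ge1$,

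$$|a_j|\le\frac1{\lambda^2j^2}\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{1}{\lambda^2j^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac2{\lambda^2j^2}.$$

Consider the signed measure with mass $1$ at $t$ and mass $-a_j$ at $\lambda tj$. Its positive and negative parts have a common mass in $[1,2]$. Normalize them and attach an independent random sign, obtaining laws $\nu_1$ and $\nu_0$ respectively.

These laws share their first $2L$ moments, and both satisfy $|\xi|\le\frac14\sqrt{N/m}$ and $E\xi^2\le2Lt^2$. Moreover,

$$\nu_1(|\xi|=t)\ge1/2,\qquad E_{\nu_0}|\xi|\le2Lt/\lambda.$$

Draw $\xi_1,\ldots,\xi_N$ independently from either law, and let $V(y_i)=(1+\xi_i)/\{N(1+\bar\xi)\}$, where $\bar\xi$ is their average. Then $|dV/dV_0-1|\le\sqrt{N/m}$.

**Step 3: separation.** Since $\delta\sqrt N\ge L$, both $\bar\xi$ and $(V-V_0)g$ have expected size $O(t\sqrt{L/N})=o(\delta t)$. Under $\nu_1$, we have $\mathrm{TV}(V,V_0)\ge t/6$ with probability $1-o(1)$. By (11), $\Delta(V)\ge\delta t/13$ with probability $1-o(1)$.

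Under $\nu_0$, condition on the $|\xi_i|$ and chain over their signs. Use sup-norm nets of $\mathcal W'$ on the $y_i$, down to the dyadic scale in $[A\delta,2A\delta)$. If $A\delta>1$, keep only the remainder term. By Lemma 1 and (10), each of the $O(L)$ levels contributes at most $C\sqrt{C_0}\,L^{3/2}A^{-\gamma/2}\delta t$. The remainder contributes at most $CA\delta\,E_{\nu_0}|\xi|$. Hence

$$E\sup_{v\in\mathcal W'}\Big|\frac1N\sum_i\xi_iv(y_i)\Big|\le C\delta t\big(\sqrt{C_0}\,L^{5/2}A^{-\gamma/2}+AL/\lambda\big)=o(\delta t).$$

By (11), $\Delta(V)\le\delta t/26$ with probability $1-o(1)$.

**Step 4: indistinguishability.** Consider independent Poisson counts with means $\mu(1+\xi_i)$, where $\mu=4m/N$. Their total is at least $m$ with probability $1-o(1)$, in which case they generate $m$ draws from $V$.

Relative to $\mathrm{Poisson}(\mu)$, the likelihood ratios at $\xi$ and $\xi'$ have inner product $e^{\mu\xi\xi'}$. The squared $L^2$ distance between the two one-coordinate mixture likelihood ratios is therefore

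$$\sum_{j>2L}\frac{\mu^j}{j!}(E_{\nu_1}\xi^j-E_{\nu_0}\xi^j)^2\le4\sum_{j>2L}4^{-j}.$$

The product mixtures are thus within $N4^{-L}=o(1)$ in total variation. An estimator with worst-case risk $o(\delta t)$ would distinguish them by Step 3. So the risk is at least $\delta t/C$, and $\lambda L\le L^{9/\gamma}$ completes the proof. □

### D.2 The parametric term

In the unrestricted and pilot experiments, let $F_0$ be a point mass at $x$, and choose $y,y'$ with $c(x,y)\ne c(x,y')$. Let $\bar F$ be uniform on $\{y,y'\}$, and let $F_1$ perturb its weights by a small multiple of $m^{-1/2}$. The functional is linear in $F_1$, so Le Cam's two-point bound gives risk at least $m^{-1/2}/C$.

The same bound holds in the exact DRM under the conditions of Theorem 3(b). Let $F_0$ be uniform on $\{a,b\}$, with $q(a)\ne q(b)$. The tilts realize every value $p=F_1(\{b\})$ in some interval $[1/2,p_1]$ with $1/2<p_1<1$. We have

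$$\Psi_\varepsilon(p)=\varepsilon\log2+\min_\pi\big\{c(a,b)\,\pi(X\ne Y)-\varepsilon H(\mathbf 1_{X\ne Y}\mid Y)\big\}.$$

Removing the conditioning shows that $\Psi_\varepsilon(p)\ge\Psi_\varepsilon(1/2)$. Equality forces the event $X\ne Y$ to be independent of $Y$ and to have probability below $1/2$. Since $X$ is uniform, this forces $p=1/2$.

By continuity in $\varepsilon$, the gap $\Psi_\varepsilon(p_1)-\Psi_\varepsilon(1/2)$ is bounded away from zero on $[0,1]$. Divide $[1/2,p_1]$ into $\lceil C\sqrt m\rceil$ equal steps, and apply Le Cam's bound to the step with the largest increment.

### D.3 Choosing the scale

Fix $k\in[1,m]$. We prove a lower bound of $\sqrt{k/m}\,\rho(k)$, up to the hidden factor, using families of size $N\le k$.

**Case (U).** Let $\gamma=\sqrt{(\log L)/L}$ and $\bar K=K\wedge\lfloor k\rfloor$. Choose $\delta\in(0,1]$ that maximizes $\delta^{2+\gamma}\bar K(\delta)$ to within a factor of two, and put $N=\bar K(\delta)$. For $2\le a\le1/\delta$,

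$$\bar K(a\delta)\le2a^{-2-\gamma}N<\lfloor k\rfloor.$$

Thus $\bar K(a\delta)=K(a\delta)$, and (10) holds. The supremum in (3) may be restricted to scales of at least $k^{-1/2}$. Consequently

$$\delta^2N\ge\tfrac14k^{-\gamma/2}\,k\rho(k)^2.$$

Lemma 3 gives the claim with a loss of $CL^{9/\gamma}m^{\gamma/4}\le Ce^{C\sqrt{L\log L}}$.

**Case (P).** If $D\le2$, then $\rho(k)\asymp k^{-1/2}$, and Section D.2 suffices. If $D>2$, then $\sqrt k\,\rho(k)\asymp(\varepsilon\vee k^{-1/D})^{1-D/2}$. Take $\delta=8\varepsilon L\vee k^{-1/D}$, $N=\bar K(\delta)\asymp\delta^{-D}$ and $\gamma=1\wedge(D-2)$. Then (10) holds, and Lemma 3 loses only a power of $L$.

In both cases, Lemma 3 is unavailable only if $m$ is bounded, $\delta>1$, or $\delta\sqrt N<L$. Then $\sqrt k\,\rho(k)$ is at most the hidden factor, and Section D.2 gives the claim.

**Conclusions.** Taking $k=m$ and $F_0=U$ proves the lower bound in Theorem 1.

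For Theorem 3(a), take $k=m\eta^2$, $F_0=U$ and $\bar F=V_0$. Every $V$ in Lemma 3 lies within $\eta$ of the pilot law, and the source and pilot samples carry no information about $V$. For the source term, restrict to $\bar F=F_1$. This is an unrestricted problem with at most $2n$ draws from each marginal.

For Theorem 3(b), take $k=m\eta^2$ when this is at least one, and use Section D.2 otherwise. Choose a family with $x_i=y_i$, which changes $N$ and $C_0$ only by constant factors. Then $V_0=U$, so $V$ lies within $\eta$ of the zero tilt. □

## Appendix E: The Source Term and Smooth Ratios

**Proof of Theorem 3(c).** Section 6.1 verifies (P) and the conditions of part (b). It remains to show that the exact-DRM risk $R$ satisfies $\rho(n)\lessapprox R$. Section D.2 gives $R\ge n^{-1/2}/C$. This settles the cases $d\le4$ and $\varepsilon\ge\ell^{-2}$, so assume neither holds.

Choose $r\in\mathcal R$ and interior points $a,b$ with $r(a)<1<r(b)$. Put $h=(b-a)/3$. Let $S$ be a small fixed cube centered at $a+h$, and let $S'=S+h$. For a known law $U$ on $S$ and an unknown law $V$ on $S'$, define

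$$\tilde F_0=\frac{U(r)}{1-r(a)}\delta_{\{a\}}+U+r^{-1}V+\frac{V(1/r)}{r(b)-1}\delta_{\{b\}},\qquad\tilde F_1=r\tilde F_0.$$

Source and target masses agree on each of the three blocks

$$\{a\}\times(\{a\}\cup S),\qquad S\times S',\qquad(S'\cup\{b\})\times\{b\}.$$

Dividing both measures by their common mass $Z$ gives an exact DRM pair $(F_0,F_1)$. Its block masses $p_1,p_2,p_3$ are bounded away from zero.

Label the sites $a,S,S',b$ by $0,1,2,3$. Up to functions of $x$ alone and $y$ alone, the cost from site $i$ to site $j$ is

$$|h|^2(\varphi_i+\psi_j-ij)+O(\operatorname{diam}S),\qquad\varphi=(0,\tfrac32,4,7),\quad\psi=(0,0,\tfrac12,2).$$

The bracket vanishes within blocks and is at least $1/2$ across blocks. The optimal potentials $u_l,v_l$ of each normalized block, for this modified cost, can be taken to be $O(\operatorname{diam}S)$. For small $S$, they leave a slack of at least some $c_1>0$ across blocks.

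The block-diagonal coupling gives an upper bound on $\Psi_\varepsilon(F_0,F_1)$. For a lower bound, insert $u_l-\varepsilon\log p_l$ and $v_l$ into the dual objective $F_0u+F_1v-\varepsilon\iint(e^{(u+v-c)/\varepsilon}-1)\,dF_0\,dF_1$, or into the Kantorovich dual if $\varepsilon=0$. The two bounds give

$$\Psi_\varepsilon(F_0,F_1)=\frac{U(r\,c(a,\cdot))+\Psi_\varepsilon(U,V)+V(c(\cdot,b)/r)}{Z}-\varepsilon\sum_lp_l\log p_l+O(e^{-c_1/\varepsilon}).$$

The remainder is $O(1/n)$. Apart from $\Psi_\varepsilon(U,V)$, the right side depends on $V$ only through two bounded linear functionals, and it is Lipschitz in them. They can be estimated at rate $n^{-1/2}$.

Each $\tilde F_g$ has the form $\int\Gamma_g(y,\cdot)\,dV(y)$, for a known kernel whose mass lies in $[1,C]$. Rejection sampling therefore turns $Cn$ draws from $V$ into both DRM samples, except with exponentially small probability. So $\Psi_\varepsilon(U,V)$ can be estimated from $Cn$ draws with risk at most $C(R+n^{-1/2})\le CR$.

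Finally, pairs $(x_i,x_i+h)$ on a grid in $S$ satisfy (2) with $s_{ij}=|x_i-x_j|^2/2$. They attain the order of $K(\delta)$. Section D.3, applied to these families with sample size $Cn$, gives $\rho(n)\lessapprox R$. □

**Proof of Corollary 1.** The Hölder class has sup-norm entropy $O(t^{-d/s})$ at radius $t$. A net of radius $m^{-s/(2s+d)}$ gives $\eta_m\le C\bar\eta$, so Theorem 2 yields the upper bound.

The class contains all sufficiently small linear tilts, so the lower bounds of Theorem 3(c) remain valid. For the remaining term, apply Section D.3 with $x_i=y_i$ and $k=c_2m^{d/(2s+d)}$. If $k<1$, Section D.2 suffices. The atoms are at least $k^{-1/d}/C$ apart, and $|\log(dV/dV_0)|\le2\sqrt{k/m}$. Disjoint smooth bumps extend this log-ratio to the cube with Hölder norm at most $Ck^{s/d+1/2}m^{-1/2}$. This is at most $B$ for small $c_2$, so all these pairs satisfy the exact Hölder model. □

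## Appendix F: Proof of Theorem 4

We apply stochastic dual ascent (Genevay et al., 2016) to a multilevel potential. The potential is built by a discrete form of Ilmanen's insertion lemma (Bernard, 2010).

**A midpoint dual.** Let $\mathcal G_k=2^{-k}\mathbb Z^d\cap[0,1]^d$, and let $J$ be the smallest integer with $2^{Jd}\ge n$. For $w$ on $\mathcal G_J$, put

$$\phi_w(x)=\min_{z\in\mathcal G_J}\{|x-z|^2-w(z)\},\qquad\Phi(w)=F_0\phi_w+F_1\phi_{-w}.$$

The function $\Phi$ is concave. Since $|x-z|^2+|y-z|^2=c(x,y)+2|z-(x+y)/2|^2$, we have $\Phi\le\Psi_0+d4^{-J}$.

For optimal potentials $u,v$ with $\min u=0$, define

$$w^+(z)=\min_x\{|x-z|^2-u(x)\},\qquad w^-(z)=\max_y\{v(y)-|y-z|^2\}.$$

Then $w^-\le w^+$, and any $w$ between them on $\mathcal G_J$ has $\Phi(w)\ge\Psi_0$.

Let $I_k$ denote multilinear interpolation from $\mathcal G_k$. The function $w^+-|z|^2$ is concave and $w^-+|z|^2$ is convex. Hence $I_{k-1}w^+\le w^++d4^{-k}$ and $I_{k-1}w^-\ge w^--d4^{-k}$. Start from $w_0=I_0w^+$, and set $w_k=I_k\operatorname{median}(w^-,w_{k-1},w^+)$. Step $k$ changes the function by at most $d4^{-k}$. Therefore $w_J=\sum_kI_k\theta_k$ with $\|\theta_k\|_\infty\le C4^{-k}$, and $\Phi(w_J)\ge\Psi_0$.

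**Ascent.** Maximize $\Phi(\sum_kI_k\theta_k)$ over this product of boxes. A stochastic supergradient in block $k$ is the difference of two probability vectors of interpolation weights, one determined by a source draw and the other by a target draw. Its Euclidean norm is at most $\sqrt2$. Replacing the target draw by a pilot draw changes its mean by at most $2\eta$ in $\ell^1$.

For each cutoff $j\le J$, use half of the data to run $T\asymp n$ steps of projected gradient ascent, divided into $M\asymp m$ equal epochs.

- Blocks $k>j$ are updated at every step, using fresh source and pilot draws.
- Blocks $k\le j$ are updated once per epoch. The update uses one fresh source draw and one fresh target draw, and averages their supergradients over that epoch's iterates. These draws are independent of those iterates.

Projected gradient ascent on a set of diameter $R$, with bounded gradients and $N$ updates, has average regret $O(R/\sqrt N)$ (Zinkevich, 2003). Apply this to each block and use concavity. The averaged iterate $\bar w_j$ satisfies

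$$E[\Psi_0-\Phi(\bar w_j)]\le C\sum_{k\le j}4^{-k}\sqrt{2^{kd}/m}+C\sum_{j<k\le J}4^{-k}\big(\sqrt{2^{kd}/n}+\eta\big).$$

Choose $j_*$ with $2^{j_*d}\asymp m\bar\eta^2$. For $d\ge5$ the sums are geometric, and at $j_*$ they total at most $C(n^{-2/d}+\bar\eta^{1-4/d}m^{-2/d})$.

**Validation.** Estimate each $\Phi(\bar w_j)$ by its empirical version $\widehat\Phi_j$ on the unused source and target data. Return

$$\max_{j\le J}\big\{\widehat\Phi_j-C\sqrt{(j+1)/m}\big\}.$$

Each $\phi_w$ has oscillation at most $d$, so the validation errors are sub-Gaussian with scale $Cm^{-1/2}$. Since $\Phi\le\Psi_0+d4^{-J}$, a union bound shows that the expected overshoot is at most $C(m^{-1/2}+n^{-2/d})$. The expected undershoot is bounded by using $j_*$, whose penalty is at most $C2^{j_*(d/2-2)}m^{-1/2}\asymp\bar\eta^{1-4/d}m^{-2/d}$.

Each step costs $O(n)$ operations, and there are $O(\log n)$ runs of $O(n)$ steps. □
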